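# Model Combination with More Regressors than Observations: Minimax Rates for Well-Conditioned Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a regression coefficient, or of an average prediction such as promotional lift, when the number of regressors $p$ exceeds the sample size $n$ by a constant factor. The coefficients need not be sparse. The second-moment matrix of the regressors is unknown, apart from known eigenvalue bounds $1/\kappa$ and $1$. Under fourth-moment conditions, a linear combination of $O(\log n)$ averaged gradient descent fits has error $n^{-\omega/2}$ up to logarithmic factors. The exponent $\omega\in(0,1)$ is an explicit ratio of elliptic integrals in $p/n$ and $\kappa$. No estimator improves on this worst-case error by more than a logarithmic factor, even with Gaussian data. The parametric rate is therefore unattainable for every fixed $p/n>1$ and $\kappa>1$. If each control is recorded independently with known probability $q$, and no control is dominant, the same result holds for the treatment coefficient with $p/n$ replaced by $p/(qn)$.

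# 1 Introduction

Retail data offer many potential demand shifters, including rival prices, product attributes and text. Bajari, Nekipelov, Ryan and Yang (2015) point out that the regressors can easily outnumber the observations. They propose to fit several machine learning models, combine them linearly, and average the predictions to measure the lift from a promotion. They have two aims. One is to recover the parametric rate of convergence. The other is to let a long list of controls do the work of an instrument.

Their theory starts from first-stage predictions that converge to the truth. With more regressors than observations and no sparsity, such predictions do not exist. This leaves a basic question: how accurately can one coefficient, or one average prediction, still be estimated?

The parametric rate is available in three familiar cases: $p<n$, sufficiently sparse coefficients, or a known covariance matrix for the regressors. We treat the case in which none of these holds. Suppose that $\lambda=p/n$ stays in a compact subset of $(1,\infty)$. Suppose also that the regressors have second-moment matrix between $\kappa^{-1}I$ and $I$ for a known $\kappa>1$, and that the moment bounds of Assumption 1 hold. Put $\rho=1-1/\kappa$ and

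$$
\omega(\lambda,\kappa)=
\int_\rho^{1}\frac{dx}{\sqrt{x(x-\rho)(\lambda-\rho x)}}\Bigg/
\int_\rho^{\sqrt\lambda}\frac{dx}{\sqrt{x(x-\rho)(\lambda-\rho x)}} .
\tag{1}
$$

We prove that the minimax root mean squared error lies between

$$
c\,n^{-\omega/2}(\log n)^{-4}\qquad\text{and}\qquad C\,n^{-\omega/2}(\log n)^{4}.
$$

This holds for a coefficient, for any unit-length linear combination of coefficients, and for the explained variance. A linear combination of models, computable in polynomial time, attains the upper bound. Table 1 evaluates the exponent.

Table 1: The exponent $\omega/2$. The parametric value is 0.50.

| | $p/n=1.2$ | $p/n=2$ | $p/n=10$ |
|---|---|---|---|
| $\kappa=2$ | 0.46 | 0.39 | 0.28 |
| $\kappa=10$ | 0.35 | 0.22 | 0.13 |

Model combination thus turns inconsistent predictions into averages that converge at a polynomial rate. Neither it nor any other method reaches the parametric rate uniformly over this class, however tight the eigenvalue bounds.

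Both conclusions rest on one variance inequality. Applied to the rows of the data matrix, it controls the noise of our estimator. Applied to the columns, it controls the information in the data. Transposition replaces $p/n$ by $n/p$, and this is why the two bounds meet.

We then take up the second aim. Suppose that each control is recorded independently with known probability $q$, and that no control is dominant in the sense of Assumption 2. We show that the coefficient on the promotion, in the regression on *all* controls, has minimax exponent $\omega(\lambda/q,\kappa)/2$.

Section 2 sets out the model and the estimator. Section 3 reviews earlier work and derives the rate of the combined model. Section 4 proves that this rate cannot be improved. Section 5 treats omitted variables, and Section 6 concludes.

# 2 Model

## 2.1 Demand and Lift

We observe $n$ independent copies of $(Y,X)$, where $Y$ is log quantity and $X\in\mathbb R^p$. Write

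$$
\Sigma=E[XX'],\qquad a=E[XY],\qquad \beta=\Sigma^{-1}a,\qquad B=I-\Sigma .
$$

Thus $\beta$ is the best linear predictor. The conditional mean need not be linear.

Our first target is $\alpha=\mu'\beta$ for a given vector $\mu$. If $X_1$ is a price or a promotion, $\mu=e_1$ gives its coefficient. If the sample consists of weeks without promotions and $\mu$ is the mean of $X$ in promoted weeks, $\alpha$ is the baseline against which lift is measured. A causal reading requires the usual specification and exogeneity conditions. Our second target is $\theta=\beta'\Sigma\beta$, which for centered data is the explained variance.

**ASSUMPTION 1** *For a known $\kappa>1$ and some $L\ge3$:*

*(i) $\kappa^{-1}I\preceq\Sigma\preceq I$.*

*(ii) $Z=\Sigma^{-1/2}X$ satisfies $\operatorname{Var}(Z'AZ)\le L\|A\|_F^2$ for every symmetric $A$.*

*(iii) $E[Y^2]\le1$ and $E[Y^2XX']\preceq LI$.*

*(iv) $\lambda=p/n$ lies in a fixed compact subset of $(1,\infty)$.*

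Condition (ii) holds when $Z$ has independent centered coordinates with bounded fourth moments. It excludes dummies for very rare categories. A centered Gaussian law that satisfies (i) and $E[Y^2]\le1$ satisfies (ii) and (iii) with $L=3$.

The assumption implies that $|a|\le1$ and that $B$ has spectrum in $[0,\rho]$. Throughout, $n$ is sufficiently large. The positive constants $c,C$ depend only on $\kappa$, $L$, the set in (iv) and, in Section 5, on $q$.

## 2.2 The Component Models

Split the sample into three parts. The first two have $n_1=\lceil n/\log n\rceil$ observations each, and give sample means $\hat a$ and $\hat a_2$ of $XY$. The third has $N=n-2n_1$ observations. Let $(N)_k=N(N-1)\cdots(N-k+1)$. From the third part compute $U_0=I$ and

$$
U_k=\frac1{(N)_k}\sum_{i_1,\dots,i_k\text{ distinct}}(I-X_{i_1}X_{i_1}')\cdots(I-X_{i_k}X_{i_k}').
\tag{2}
$$

Then $E[U_k]=B^k$, whereas $\beta=\sum_{k\ge0}B^ka$.

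These statistics arise from gradient descent. Start at $b=\hat a$ and take $k$ steps $b\leftarrow b+\hat a-X_iX_i'b$, each with a new observation. Averaging over all choices of observations gives the fitted model $\hat\beta_k=(U_0+\cdots+U_k)\hat a$.

## 2.3 The Combined Model

Put $R=\sqrt\lambda$, $\varepsilon=n^{-1/2}$ and $K=\lceil\log(1/\varepsilon)/\log R\rceil$. For a closed interval $\mathcal I\subset[0,\rho]$ define

$$
\mathcal E(\mathcal I)=\min_{c_0,\dots,c_K}\left\{\max_{x\in\mathcal I}\Big|\sum_{k=0}^Kc_kx^k-\frac1{1-x}\Big|+\varepsilon\sum_{k=0}^K|c_k|R^k\right\}.
\tag{3}
$$

Let $c_k$ solve this convex program for $\mathcal I=[0,\rho]$, and set $c_{K+1}=0$. The combined model is

$$
\hat\beta=\sum_{k=0}^K(c_k-c_{k+1})\hat\beta_k=\sum_{k=0}^Kc_kU_k\hat a .
\tag{4}
$$

The weights may be negative. They depend only on $n$, $p$ and $\kappa$.

# 3 Model Combination and Rates of Convergence

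Inference with many controls has been studied under several restrictions. Cattaneo, Jansson and Newey (2018) allow $p$ to be a fraction of $n$. Belloni, Chernozhukov and Hansen (2014) and Zhang and Zhang (2014) allow $p>n$ under sparsity, and Bradic, Fan and Zhu (2022) place the sparsity on the precision matrix. For dense models with known $\Sigma$, see Dicker (2014) and Celentano and Wainwright (2023). Chen, Liu and Mukherjee (2024) obtain root-$n$ inference when $\Sigma$ is known or the sample covariance is invertible. Verzelen and Gassiat (2018) show that, with unknown $\Sigma$, consistent estimation of explained variance fails once $p$ exceeds $n$ by a polynomial factor.

The closest work is Kong and Valiant (2018). They estimate explained variance under unknown $\Sigma$ by combining unbiased moment estimates with a polynomial approximation, and we follow that plan. They give upper and lower bounds on the sample size needed for a fixed accuracy. Their variance bounds contain factors that grow faster than exponentially in the degree, and so do not yield a polynomial rate when $p/n$ is constant. To our knowledge, both the exponent and the possibility of the root-$n$ rate were open for fixed $p/n>1$.

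Several other ingredients are borrowed. Products of the form (2) appear in the higher-order influence functions of Robins, Li, Tchetgen and van der Vaart (2008). The duality between polynomial approximation and moment matching goes back to Lepski, Nemirovski and Spokoiny (1999). Polyanskiy, Suresh and Wu (2017) use complex analysis to evaluate a program like (3). The new steps are a variance bound with the exact exponential growth (Lemma 1) and its use, after transposition, as an information bound (Lemma 3).

**Variance of the component models** We state the variance bound in a form that also serves Section 5. Let $\mathcal K$ be the complex functions on a finite set, with pointwise multiplication and an arbitrary inner product. For $f\in\mathcal K^d$ put $\|f\|^2=\sum_j\|f_j\|^2$. Until Section 5, $\mathcal K=\mathbb C$.

**LEMMA 1** *Let $H_1,\dots,H_N$ be i.i.d. centered real symmetric $d\times d$ matrices. Suppose that $E[H^2]\preceq\sigma I$ and that $E|\operatorname{tr}(AH)|^2\le\ell\|A\|_F^2$ for all complex $A$. Let $\Gamma$ be a nonrandom symmetric matrix with entries in $\mathcal K$ such that $\|\Gamma f\|\le g\|f\|$ for all $f\in\mathcal K^d$. For $1\le m\le N$ set*

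$$
V_m=\frac1{(N)_m}\sum_{i_1,\dots,i_m\text{ distinct}}\Gamma H_{i_1}\Gamma\cdots H_{i_m}\Gamma .
$$

*Then, for $u\in\mathbb R^d$ and $w\in\mathcal K^d$,*

$$
E\|V_mw\|^2\le g^{2m+2}\frac{(\sigma+m\ell)^m}{(N)_m}\|w\|^2,
\qquad
E\|u'V_mw\|^2\le m\ell\,g^{2m+2}\frac{(\sigma+m\ell)^{m-1}}{(N)_m}|u|^2\|w\|^2 .
\tag{5}
$$

*The variables $u'V_mw$ are orthogonal for different $m$.*

*Proof:* For an index set $I$ of size $m$, let $\psi_I$ be the sum of $\Gamma H_{i_1}\cdots H_{i_m}\Gamma w$ over all orderings of $I$. It is linear in each $H_i$ with $i\in I$. Different sets therefore give orthogonal variables, before or after multiplication by $u'$. Put $t_m=E\|\psi_I\|^2$, so that $t_0\le g^2\|w\|^2$. We have

$$
\psi_I=\Gamma\sum_{i\in I}H_i\psi_{I\setminus i}.
$$

Expand the expected squared norm of the sum. By independence, each diagonal term is at most $\sigma t_{m-1}$.

For the cross term with $i\ne j$, condition on all the other matrices. Then $f=\psi_{I\setminus i}$ depends only on $H_j$, and $h=\psi_{I\setminus j}$ depends only on $H_i$. Hence

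$$
E\langle H_if,H_jh\rangle=\sum_{r,s,t}\big\langle E[(H_j)_{ts}f_r],\,E[(H_i)_{tr}h_s]\big\rangle .
$$

By duality, the condition on $\ell$ gives $\sum_{s,t}|E[H_{ts}\phi]|^2\le\ell E|\phi|^2$ for every scalar random variable $\phi$. Apply this in an orthonormal basis of $\mathcal K$ and use Cauchy–Schwarz. The cross term has modulus at most $\ell(E\|f\|^2E\|h\|^2)^{1/2}$. After removing the conditioning, this is at most $\ell t_{m-1}$. Therefore

$$
t_m\le g^2m\{\sigma+(m-1)\ell\}t_{m-1}.
$$

Since $E\|V_mw\|^2=t_m/(m!\,(N)_m)$, the first bound follows.

For the second bound, let $\psi$ be independent of $H$. Symmetry of $\Gamma$ gives $u'\Gamma H\psi=\sum_{r,s}H_{rs}(\Gamma u)_r\psi_s$. Conditionally on $\psi$,

$$
E\|u'\Gamma H\psi\|^2\le\ell\sum_s\|\Gamma(u\psi_s)\|^2\le\ell g^2|u|^2\|\psi\|^2 .
$$

Thus $E\|u'\psi_I\|^2\le m^2\ell g^2|u|^2t_{m-1}$. Divide by $m!\,(N)_m$. *Q.E.D.*

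In our applications $\sigma$ is of the order of the dimension while $\ell$ is bounded, so the interactions between orderings are negligible. The same two parameters play analogous roles in Bandeira, Boedihardjo and van Handel (2023).

Take $H_i=I-Z_iZ_i'$, so that $I-X_iX_i'=B+\Sigma^{1/2}H_i\Sigma^{1/2}$. We may use $\ell=L$. We may also use $\sigma=p+L\sqrt p$, since for a unit vector $u$,

$$
u'E[H^2]u=p-1+\operatorname{Cov}\big(|Z|^2,(u'Z)^2\big)\le p+L\sqrt p .
$$

For $|\zeta|=R$ let $G=(\zeta-B)^{-1}$ and $\Gamma=\Sigma^{1/2}G\Sigma^{1/2}$. The matrix $\Gamma$ is normal, with eigenvalues $(1-x)/(\zeta-x)$ for $x\in[0,\rho]$. Because $(1-x)/(R-x)\le1/R$, we may use $g=\lambda^{-1/2}$.

Expand (2) according to the number $m$ of factors $H_i$, and use $G=\sum_{j\ge0}\zeta^{-j-1}B^j$. This gives

$$
U_k-B^k=\frac1{2\pi i}\oint_{|\zeta|=R}\zeta^k\,\Sigma^{-1/2}\sum_{m=1}^kV_m\,\Sigma^{-1/2}\,d\zeta .
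\tag{6}
$$

For $m\le K=O(\log n)$ we have $(\sigma+m\ell)/(N-m)\le\lambda(1+C/\log n)$. The second bound in (5) is then at most $Cm|u|^2\|w\|^2/n$.

Let $|\mu|\le1$. By orthogonality and Minkowski's inequality, $\mu'(U_k-B^k)\hat a$ has root mean square at most $CR^kK|\hat a|/\sqrt n$ given $\hat a$. Condition (iii) gives $E|\hat a|^2\le1+Lp/n_1\le C\log n$ and $E|\mu'B^k(\hat a-a)|^2\le L/n_1$. We conclude that

$$
\big(E|\mu'U_k\hat a-\mu'B^ka|^2\big)^{1/2}\le C(\log n)^{3/2}\,\varepsilon R^k,\qquad 0\le k\le K .
\tag{7}
$$

The penalty in (3) therefore bounds the noise of the combination, up to a logarithm.

**The value of the weighting problem** Let $u_{\mathcal I}$ be the harmonic function on $\{|\zeta|<R\}\setminus\mathcal I$ with boundary values $0$ on $\mathcal I$ and $1$ on the circle. Write $u=u_{[0,\rho]}$. We first check that

$$
u(1)=\omega(R^2,\kappa).
$$

The Schwarz–Christoffel map $\Phi(\zeta)=\int_\rho^\zeta\{x(x-\rho)(R^2-\rho x)\}^{-1/2}dx$ sends the upper half-plane to a rectangle. Its vertical sides are the images of the slits $[0,\rho]$ and $[R^2/\rho,\infty]$. By reflection, $\operatorname{Re}\Phi$ is harmonic off these slits, zero on the first and constant on the second. Inversion in the circle $|\zeta|=R$ exchanges the slits, so $\operatorname{Re}\Phi$ is constant on that circle. Hence $u=\operatorname{Re}\Phi/\Phi(R)$, which gives (1).

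**LEMMA 2** *Let $R$ lie in a compact subset of $(1,\infty)$. Put $\omega=\omega(R^2,\kappa)$ and $h=(\log n)^{-2}$.*

*(a) $\mathcal E([0,\rho])\le C(\log n)^2\varepsilon^\omega$.*

*(b) There is a signed measure $\Delta$ on $[h,\rho-h]$, with at most $K+3$ atoms and total variation at most one, such that*

$$
\Big|\int x^k\,d\Delta\Big|\le\varepsilon R^k\quad\text{for all }k\ge0,
\qquad
\int\frac{d\Delta(x)}{1-x}\ge c\,\varepsilon^\omega .
$$

*Proof:* Write the maximum in (3) as a maximum over signed measures of total variation at most one. The minimax theorem gives

$$
\mathcal E(\mathcal I)=\max\left\{\int_{\mathcal I}\frac{d\Delta}{1-x}:\ \|\Delta\|_1\le1,\ \Big|\int x^kd\Delta\Big|\le\varepsilon R^k\text{ for }k\le K\right\}.
\tag{8}
$$

The moment bounds for $k>K$ are automatic, because $\varepsilon R^K\ge1$. By Carathéodory's theorem, some maximizer has at most $K+3$ atoms.

We use one boundary estimate. Map $\mathcal I$ affinely to $[-1,1]$ and write the image of $\zeta$ as $\cosh(s+it)$ with $s\ge0$. The function $s$ is harmonic off $\mathcal I$, zero on $\mathcal I$, and bounded away from zero on $|\zeta|=R$. The maximum principle gives $u_{\mathcal I}\le Cs$.

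(a) Let $\Delta$ be feasible in (8), and put $F(\zeta)=\int(\zeta-x)^{-1}d\Delta(x)$. Expanding in moments gives, on $|\zeta|=R$,

$$
|F|\le(K+1)\varepsilon+\frac{R^{-K}}{R-1}\le C\varepsilon\log n .
$$

The ellipse $s=1/\log n$ lies at distance at least $c/(\log n)^2$ from $[0,\rho]$. On it, $|F|\le C(\log n)^2$ and $\varepsilon^{u}\ge c$. Thus $|F|\le C(\log n)^2\varepsilon^u$ on both curves. Since $\log|F|-u\log\varepsilon$ is subharmonic between them, the inequality also holds at $\zeta=1$.

(b) Take $\mathcal I=[h,\rho-h]$. On $[0,\rho]$ we have $u_{\mathcal I}\le Cs\le C\sqrt h$. The maximum principle then shows that $\omega'=u_{\mathcal I}(1)$ satisfies $\omega\le\omega'\le\omega+C/\log n$.

Let $P$ be the optimal polynomial in (3). Put $f(\zeta)=1-(1-\zeta)P(\zeta)$ and $\bar{\mathcal E}=\max\{\mathcal E(\mathcal I),\varepsilon\}$. Then $|f|\le\bar{\mathcal E}$ on $\mathcal I$ and $|f|\le(2+R)\bar{\mathcal E}/\varepsilon$ on the circle. Subharmonicity of $\log|f|$ gives

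$$
1=f(1)\le(2+R)\,\bar{\mathcal E}\,\varepsilon^{-\omega'} .
$$

So $\bar{\mathcal E}\ge c\varepsilon^\omega$. This exceeds $\varepsilon$ for large $n$, because $\omega$ is bounded away from one. Hence $\mathcal E(\mathcal I)\ge c\varepsilon^\omega$, and a maximizer in (8) proves the claim. *Q.E.D.*

**THEOREM 1** *Suppose that Assumption 1 holds, and let $\omega=\omega(p/n,\kappa)$. For every $\mu$ with $|\mu|\le1$,*

$$
\big(E|\mu'\hat\beta-\alpha|^2\big)^{1/2}\le C(\log n)^{7/2}n^{-\omega/2},
\qquad
\big(E|\hat a_2'\hat\beta-\theta|^2\big)^{1/2}\le C(\log n)^{4}n^{-\omega/2}.
$$

*Proof:* We have

$$
\mu'\hat\beta-\alpha=\sum_kc_k(\mu'U_k\hat a-\mu'B^ka)+\mu'\Big\{\sum_kc_kB^k-(I-B)^{-1}\Big\}a .
$$

By (3) and (7), its root mean square is at most $C(\log n)^{3/2}\mathcal E([0,\rho])$. Now apply Lemma 2(a).

For $\theta$, the error is $\hat a_2'(\hat\beta-\beta)+(\hat a_2-a)'\beta$. Apply the first bound conditionally on $\hat a_2$, and use $E|\hat a_2|^2\le C\log n$. The second term has variance at most $L\kappa/n_1$. *Q.E.D.*

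The same conditioning argument covers the lift when $\mu$ is estimated by the mean of order $n$ independent promoted observations with bounded covariance.

**Computation** The sum (2) can be avoided by color coding (Alon, Yuster and Zwick, 1995). Draw $K$ disjoint folds of size $f=\lfloor N/K\rfloor$ at random. Form (2) from the $K$ fold averages of $XX'$. The recursion over subsets in the proof of Lemma 1 computes all the vectors $U_k\hat a$ with at most $K2^K$ matrix-vector products.

The mean of this version over random folds is the original statistic. Lemma 1 applies to it with $(N,\sigma,\ell)$ replaced by $(K,\sigma/f,\ell/f)$. Since $(K)_m\ge(K/e)^m$, the variance bound grows by at most a factor $Ce^K$. Averaging $\lceil e^K\rceil$ draws therefore restores (7). The total cost is polynomial in $n$, with a degree that depends on $\lambda$.

# 4 Limits on the Rate of Convergence

We now hide the signal in a randomly oriented subspace of the controls. All the information in the controls is then carried by their $n\times n$ Gram matrix. The next lemma bounds that information by applying Lemma 1 to the columns of the data.

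**LEMMA 3** *Fix $y\in\mathbb R^n$ and $x_1,\dots,x_M\in[0,\bar x]$, where $\bar x\le\rho$. For $b\in\mathbb R^M$ let $P_b$ be the law of $\Omega=\sum_{j=1}^{M+N}w_jw_j'$. Here the $w_j$ are independent, with*

$$
w_j\sim\mathcal N(b_jy,(1-x_j)I_n)\quad(j\le M),\qquad w_j\sim\mathcal N(0,I_n)\quad(j>M).
$$

*For $|b^+|,|b^-|\le1$ put $m_k=\sum_j\{(b_j^+)^2-(b_j^-)^2\}x_j^k$. For an integer $1\le r<N$ put $\varphi=(n+1+2r)/(N-r)$. Then*

$$
\|P_{b^+}-P_{b^-}\|_1\le|y|^2\sqrt{\frac r{N-r}}\sum_{k<r}|m_k|\varphi^{k/2}+2|y|\sqrt{\kappa M}\,(\bar x\sqrt\varphi)^r .
\tag{9}
$$

*Proof:* For a positive semidefinite $T$ put $\Theta=T(I+T)^{-1}$ and $T_j=T\{I+(1-x_j)T\}^{-1}$. A Gaussian integral gives

$$
E_b\,e^{-\operatorname{tr}(T\Omega)/2}=d(T)\exp\Big(-\frac12\sum_{j\le M}b_j^2\,y'T_jy\Big),
\tag{10}
$$

where $d(T)$ does not depend on $b$. In particular $P_b$ depends only on the squares $b_j^2$. Interpolate by

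$$
b_j(t)=\{(1-t)(b_j^-)^2+t(b_j^+)^2\}^{1/2},\qquad0\le t\le1,
$$

and let $\Lambda_t(T)$ denote (10) along this path.

Since $T_j=\Theta(I-x_j\Theta)^{-1}$, we have $T_j=\sum_{k<r}x_j^k\Theta^{k+1}+x_j^r\Theta^rT_j$. Consequently

$$
\partial_t\log\Lambda_t=-\frac12\sum_{k<r}m_k\,y'\Theta^{k+1}y-\sum_{j\le M}\dot b_jb_j\,x_j^r\,y'\Theta^rT_jy .
\tag{11}
$$

Now tilt the law of the columns by $e^{-\operatorname{tr}(T\Omega)/2}/\Lambda_t(T)$. The columns remain independent. For $j>M$ the tilted covariance is $(I+T)^{-1}$, so $I-w_jw_j'$ has tilted mean $\Theta$. For $j\le M$, the vector $(b_jy-w_j)/(1-x_j)$ has tilted mean $b_jT_jy$.

Form $V_k$ as in Lemma 1, with $\Gamma=I$ and the $N$ matrices $I-w_jw_j'$, $j>M$. Its tilted mean is $\Theta^k$. Thus (11) is the tilted mean of

$$
\Psi_t=-\frac12\sum_{k<r}m_k\,y'V_{k+1}y-\sum_{j\le M}\dot b_j\,x_j^r\,\frac{y'V_r(b_jy-w_j)}{1-x_j}.
$$

The variable $\Psi_t$ does not depend on $T$. We have shown that, for every $T\succeq0$,

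$$
\Lambda_1(T)-\Lambda_0(T)=\int_0^1E_{b(t)}\big[\Psi_t\,e^{-\operatorname{tr}(T\Omega)/2}\big]dt .
$$

A finite signed measure on the positive semidefinite cone is determined by its Laplace transform. Hence

$$
\|P_{b^+}-P_{b^-}\|_1\le\int_0^1E_{b(t)}|\Psi_t|\,dt ,
$$

provided the right side is finite, as we now verify.

Under the untilted law, Lemma 1 applies with $d=n$, $\sigma=n+1$, $\ell=2$ and $g=1$. For $k<r$ it gives

$$
E|y'V_{k+1}y|^2\le\frac{2r}{N-r}\varphi^k|y|^4,\qquad E|V_ry|^2\le\varphi^r|y|^2 .
$$

The matrix $V_r$ is symmetric and is independent of the first $M$ columns. So the last fraction in $\Psi_t$ has second moment at most $\kappa\varphi^r|y|^2$. Each $b_j(t)$ is monotone, which gives $\sum_j\int_0^1|\dot b_j|\,dt\le2\sqrt M$. Summing these bounds proves (9). *Q.E.D.*

**THEOREM 2** *Let $\kappa>1$, let $p/n$ satisfy Assumption 1(iv), and let $|\mu|=1$. Put $\omega=\omega(p/n,\kappa)$. For every estimator $\hat\alpha$ there is a centered Gaussian law satisfying Assumption 1 under which*

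$$
P\big(|\hat\alpha-\alpha|\ge c\,n^{-\omega/2}(\log n)^{-4}\big)\ge\tfrac12-o(1).
$$

*The same holds for every estimator of $\theta$.*

*Proof:* By rotation we may take $\mu=e_1$. Let $\Delta=\sum_{j\le M}\Delta_j\delta_{x_j}$ be given by Lemma 2(b), so that $M=O(\log n)$. Put $\gamma=h^2/16$ and

$$
b_j^\pm=\{\gamma\max(\pm\Delta_j,0)\}^{1/2}.
$$

Let $J=\operatorname{diag}(x_1,\dots,x_M)$. Pad $J$ and $b^\pm$ with zeros to dimension $p-1$.

Let $Y\sim\mathcal N(0,1)$, $D\sim\mathcal N(0,1-\rho/2)$ and $\xi\sim\mathcal N(0,I-J)$ be independent. For $b\in\{b^+,b^-\}$ and an orthogonal matrix $O$, set

$$
X=(D,W),\qquad W=O\{b(Y+D)+\xi\}.
\tag{12}
$$

When $O=I$, the matrix $\Sigma$ is the identity outside its first $M+1$ coordinates. On those coordinates it is a diagonal matrix with entries in $[1-\rho+h,1-h]$, plus a perturbation of norm at most $|b|+2|b|^2\le h$. So Assumption 1 holds for every $O$.

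Put $Q=b'(I-J)^{-1}b$. Gaussian conditioning gives

$$
E[Y\mid X]=\frac{b'(I-J)^{-1}(O'W-bD)}{1+Q},
\qquad\text{so that}\qquad
\theta=-\alpha=\frac Q{1+Q}.
$$

Here $Q^\pm\le1$ and $Q^+-Q^-=\gamma\int(1-x)^{-1}d\Delta$. Each target therefore differs by at least $c\gamma\varepsilon^\omega$ between the two hypotheses, whatever $O$ is.

Draw $O$ once from Haar measure. Let $\mathbf W$ be the $n\times(p-1)$ matrix of controls. Given the outcomes, the treatments and $\Omega=\mathbf W\mathbf W'$, the matrix $\mathbf W$ is uniform on its orbit under both hypotheses. The outcomes and treatments also have the same law under both. It is therefore enough to compare the conditional laws of $\Omega$.

These are the laws in Lemma 3, with $y=(Y_i+D_i)_{i\le n}$ and $N=p-1-M$. Take $r=2K$. Then

$$
|m_k|\le\gamma\varepsilon R^k,\qquad\varphi^{k/2}\le CR^{-k}\ \ (k\le r),\qquad R^{-r}\le1/n,\qquad E|y|^2\le2n .
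$$

Averaging (9) over $y$ bounds the distance between the two mixtures by

$$
C\gamma(\log n)^{3/2}+C\sqrt{(\log n)/n}\longrightarrow0 .
$$

Under one of the mixtures, any estimator thus misses by at least half the separation with probability $\frac12-o(1)$. The same is then true for some fixed $O$. *Q.E.D.*

Since the two mixtures are asymptotically indistinguishable, no procedure, including the bootstrap, gives uniformly valid 95 percent intervals of length $O(n^{-1/2})$. In the designs responsible, $\Sigma$ differs from the identity in only $O(\log n)$ directions.

Formula (1) connects with the known cases. The exponent $\omega$ tends to one as $p/n\downarrow1$, where least squares becomes available. It also tends to one as $\kappa\downarrow1$, where $\Sigma$ becomes known. It tends to zero as $\kappa\to\infty$.

# 5 Omitted Variables

We now allow some controls to be missing from the data set altogether. Altonji, Elder and Taber (2005) and Altonji, Conley, Elder and Taber (2011) model the recorded controls as a random subset of all controls. That model motivates the sensitivity analysis of Oster (2019) and is examined by Diegert, Masten and Poirier (2026). Loh and Vansteelandt (2021) propose heuristically to drop recorded controls and extrapolate. Ameli et al. (2025) extrapolate spectra from random submatrices. Here we find the exact exponent under this model when the full list of controls is longer than the sample.

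The target is $\beta_1$, the coefficient on $X_1$ in the regression on all $p$ regressors. Assumption 1 refers to this full vector, and $p$ is known.

**ASSUMPTION 2** *(i) $X_1$ is recorded. Each $X_j$ with $j\ge2$ is recorded, for all observations at once, with known probability $q\in(0,1)$. The recording indicators $\delta_j$ are independent of each other and of the data.*

*(ii) $|(B^ke_1)_j|\le(\log p)/\sqrt p$ for all $k\ge1$ and $j\ge2$.*

Condition (ii) says that no single control is strongly linked to $X_1$, either directly or through chains of other controls. If the controls of any design satisfying Assumption 1 are rotated at random, it holds with probability tending to one. Probabilities below include the draw of the recorded set $S$.

## 5.1 Combining Models Fitted on Subsets

Let $\mathcal K$ be the complex functions of subsets $x\subset\{2,\dots,p\}$. For $f\in\mathcal K$ define the Horvitz–Thompson type combination

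$$
\tilde f=\sum_{x\subset S}q^{-|x|}(1-1/q)^{|S|-|x|}f(x).
$$

This is the multilinear extension of $f$, evaluated at $(\delta_j/q)_{j\ge2}$. Expanding it at the point $(1,\dots,1)$ gives

$$
\tilde f=\sum_Af_A\prod_{j\in A}(\delta_j/q-1),
\qquad
\|f\|_q^2:=E|\tilde f|^2=\sum_A|f_A|^2v_q^{|A|},
\qquad v_q=\frac{1-q}q .
\tag{13}
$$

The coefficients $f_A$ do not depend on $q$. We give $\mathcal K$ the inner product associated with $\|\cdot\|_q$.

Let $\hat\alpha_k(x)$ be $e_1'U_k\hat a$, computed with only the regressors in $\{1\}\cup x$. Throughout this section take $R=\sqrt{\lambda/q}$, and define $K$ and $c_k$ from (3) with this value. The estimator is $\sum_kc_k\tilde\alpha_k$, where $\tilde\alpha_k$ is the combination above applied to $\hat\alpha_k$. It uses only recorded variables.

Let $G_x$ be the inverse of the $\{1\}\cup x$ block of $\zeta-B$, padded with zeros. Put $\Gamma(x)=\Sigma^{1/2}G_x\Sigma^{1/2}$.

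**LEMMA 4** *If $s\in(0,1)$ and $\sqrt s\,|\zeta|\ge1$, then $\|\Gamma f\|_s\le\|f\|_s/(\sqrt s\,|\zeta|)$ for all $f\in\mathcal K^p$.*

*Proof:* All norms in this proof use recording probability $s$. Put $y(x)=G_x\Sigma^{1/2}f(x)$ and $r=\Sigma^{1/2}f-(\zeta-B)y$. Then $r_1=0$. For $j\ge2$, we have $y_j(x)=0$ when $j\notin x$, and $r_j(x)=0$ when $j\in x$. So

$$
\tilde y_j=(\delta_j/s)\,y_j^\circ,\qquad\tilde r_j=(1-\delta_j/s)\,r_j^\circ,
$$

where $y_j^\circ$ and $r_j^\circ$ do not depend on $\delta_j$. The two scalar factors have second moments $1/s$ and $v_s$, and cross moment $-v_s$. Summing over $j$ gives

$$
|\langle y,r\rangle|\le\sqrt{1-s}\,\|y\|\,\|r\| .
$$

We may assume $\|y\|=1$. Let $w$ be the normalized projection of $y$ on the orthogonal complement of $r$. Then $\langle w,y\rangle\ge\sqrt s$. Put $t=(\langle w,Bw\rangle\langle y,By\rangle)^{1/2}$. Since $\Sigma+B=I$, Cauchy–Schwarz gives $\|\Sigma^{1/2}w\|\,\|\Sigma^{1/2}y\|\le1-t$. Hence

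$$
\|\Sigma^{1/2}w\|\,\|f\|\ge|\langle w,(\zeta-B)y\rangle|\ge\sqrt s\,|\zeta|-t\ge\sqrt s\,|\zeta|(1-t)\ge\sqrt s\,|\zeta|\,\|\Sigma^{1/2}w\|\,\|\Sigma^{1/2}y\| .
$$

Finally, $\Gamma f=\Sigma^{1/2}y$. *Q.E.D.*

## 5.2 The Cost of Omitted Controls

**THEOREM 3** *Let $\omega=\omega(p/(qn),\kappa)$. Over the laws satisfying Assumptions 1 and 2, the minimax root mean squared error for $\beta_1$ lies between*

$$
c\,n^{-\omega/2}(\log n)^{-4}\qquad\text{and}\qquad C\,n^{-\omega/2}(\log n)^{7/2}.
$$

*The estimator $\sum_kc_k\tilde\alpha_k$ attains the upper bound. The lower bound holds for Gaussian laws.*

*Proof:* **Upper bound.** The expansion behind (6) gives, for each subset $x$,

$$
\hat\alpha_k(x)-e_1'B^k\hat a=\frac1{2\pi i}\oint_{|\zeta|=R}\zeta^k\Big\{e_1'(G_x-G)\hat a+\sum_{m=1}^ke_1'\Sigma^{-1/2}V_m(x)\Sigma^{-1/2}\hat a\Big\}d\zeta .
$$

Here $V_m(x)$ is built from $\Gamma(x)$. By Lemma 4 with $s=q$, Lemma 1 applies with $g=\lambda^{-1/2}$. The sum over $m$ is therefore bounded exactly as in Section 3.

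The remaining term equals $-(Ge_1)'r(x)$, where $r(x)=\hat a-(\zeta-B)G_x\hat a$. We have $r_1=0$, and the coefficient $r_{j,A}$ in (13) vanishes unless $j\in A$. Assumption 2(ii) gives $|(Ge_1)_j|\le\eta:=C(\log p)/\sqrt p$ for $j\ge2$. Put $s=q/\lambda$. By Cauchy–Schwarz,

$$
\|(Ge_1)'r\|_q^2\le\eta^2\sum_A|A|\,v_q^{|A|}\sum_j|r_{j,A}|^2\le\eta^2\max_{m\ge1}\{m(v_q/v_s)^m\}\,\|r\|_s^2 .
$$

The maximum is bounded because $v_q/v_s\le1/\lambda$. Since $\sqrt s\,R=1$, Lemma 4 gives $\|r\|_s\le C|\hat a|$. Thus $\tilde\alpha_k-e_1'B^ka$ satisfies the bound (7) with the new $R$. The proof of Theorem 1 now applies.

**Lower bound.** Use (12), with $\Delta$ taken from Lemma 2(b) for the new $R$. Regard $J$ and $b^\pm$ as $M$-dimensional. Let $F$ consist of the first $M$ columns of the Haar matrix $O$, and let $F_j$ be its rows.

Each $|F_j|^2$ has the Beta$(M/2,(p-1-M)/2)$ law, with $M=O(\log n)$. Hence $\max_j|F_j|\le(\log p)/\sqrt p$ with probability tending to one. The last $p-1$ coordinates of $B^ke_1$ form a vector of norm at most one in the range of $F$. So Assumption 2(ii) holds on this event. Restricting the prior to the event changes each mixture by $o(1)$.

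Let $\Pi=F_S'F_S$ and $\tau=(\log n)^2/\sqrt n$. We have

$$
E\|\Pi-qI\|_F^2\le\sum_jE|F_j|^4\le M(M+2)/p .
$$

With probability tending to one, therefore, $\|\Pi-qI\|\le\tau$ and $\big||S|-qp\big|\le\tau n$.

Reveal $S$ and $\Pi$, whose law is the same under both hypotheses. Given these, $F_S$ is still uniformly oriented in $\mathbb R^S$. We are thus in the experiment of Theorem 2, with $N=|S|-M$, with $J$ replaced by $\Pi^{1/2}J\Pi^{1/2}$, and with $b^\pm$ replaced by $\Pi^{1/2}b^\pm$. After diagonalization, Lemma 3 applies with $\bar x=\rho\|\Pi\|\le\rho$ and

$$
m_k=(b^+)'\Pi(J\Pi)^kb^+-(b^-)'\Pi(J\Pi)^kb^- .
$$

Replacing the factors $\Pi$ by $qI$ one at a time gives

$$
|m_k|\le\gamma\varepsilon q^{k+1}R^k+\gamma(k+1)\tau(q+\tau)^k .
$$

Take $r=2K$. Then $\varphi=(q\lambda)^{-1}\{1+O(\tau)\}$, so $(q+\tau)^k\varphi^{k/2}\le CR^{-k}$ for $k\le r$. The average of (9) is at most

$$
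C\gamma\sqrt{n\log n}\,(K\varepsilon+\tau)+o(1)\le C\gamma(\log n)^{5/2}+o(1)\longrightarrow0 .
$$

The two values of $\beta_1$ still differ by at least $c\gamma\varepsilon^\omega$. The testing argument of Theorem 2 completes the proof. *Q.E.D.*

# 6 Conclusion

We have determined, up to logarithms, how well a coefficient or an average prediction can be estimated in a dense, well-conditioned linear model with $p/n>1$ and unknown covariance, under fourth-moment bounds. A linear combination of logarithmically many gradient descent fits attains the minimax exponent. That exponent is positive and strictly below the parametric one. When non-dominant controls are recorded at random with known probability $q$, the exponent changes only through the replacement of $p/n$ by $p/(qn)$.

The results concern worst-case rates, and the weights use the known bound $\kappa$. We have not derived limit distributions, shown adaptation to unknown eigenvalue bounds, or treated nonlinear demand systems.
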